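# Dimension-free Risk Bounds for Nuclear Norm Regularization with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An expected loss regularized by the nuclear norm can be minimized by one pass over the data, or by solving the empirical problem. In this paper, we ask whether the second approach generalizes for arbitrarily large matrices. We assume that each loss is convex and $G$-Lipschitz in the Frobenius norm, that the domain is a nuclear norm ball of radius $R$, and that the regularization parameter satisfies $0<\lambda\le G$. Although the regularizer is not strongly convex, the matrix size can be replaced by $k=G^2/\lambda^2$. With $N$ samples, every empirical minimizer has expected excess regularized risk $\tilde O\big(GR\,(1/\sqrt N+\min\{1,\sqrt{k/N},k^{3/2}/N\})\big)$. For $k\ge9$ and matrices with at least $k$ rows and columns, we give a lower bound that matches up to a factor $O(\log^{3/2}k)$. We also determine the price of inexact minimization. Finally, for the unregularized risk, the dimension-free worst-case rate under the best choice of $\lambda$ is exactly $\Theta(GR\,N^{-1/4})$.

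## 1 Introduction

Nuclear norm regularization is the standard convex approach to learning a low-rank matrix. We consider its stochastic form

$$\min_{A\in\mathcal B}\ F(A)=f(A)+\lambda\|A\|_*,\qquad f(A)=\mathbb E_\xi f(A;\xi),\tag{1}$$

where $\mathcal B=\{A\in\mathbb R^{m\times n}:\|A\|_*\le R\}$ and $f(\cdot;\xi)$ is convex and Lipschitz, but possibly non-smooth.

Xiao et al. [2017] avoid the singular value decomposition (SVD) by replacing the regularizer with $\sup_U\{\lambda\langle U,A\rangle-\rho[\|U\|_2-1]_+\}$. This supremum is $\lambda\|A\|_*$ if $\|A\|_*\le\rho/\lambda$, and $+\infty$ otherwise. Their convex-concave problem is therefore (1) with $R=\rho/\lambda$.

Given independent samples $\xi_1,\dots,\xi_N$, their work offers two routes. The stochastic algorithm SECONE-S uses each sample once. The deterministic algorithm SECONE, like any batch solver, can be applied to

$$\min_{A\in\mathcal B}\ F_N(A)=\frac1N\sum_{i=1}^Nf(A;\xi_i)+\lambda\|A\|_*.\tag{2}$$

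The guarantee for the second route concerns $F_N$ only. *How many samples are needed before solving (2) also solves (1)?*

The usual arguments give no answer independent of $m$ and $n$. Stability bounds rely on strong convexity, whereas the nuclear norm is linear on the positive semidefinite cone. Uniform convergence pays for the covering numbers of $\mathcal B$, which grow exponentially with $m+n$.

We show that the answer is nevertheless dimension-free. Let $G$ be the Lipschitz constant in the Frobenius norm and let $k=G^2/\lambda^2\ge9$. Over all such losses and all matrix sizes, the worst-case expected excess risk of an exact solution of (2) has the following order.

| Sample size | Excess risk divided by $GR$ |
|---|---|
| $N\le k$ | $\Theta(1)$ |
| $k\le N\le k^2$ | $\Theta(\sqrt{k/N})$ |
| $k^2\le N\le k^3\log^3k$ | $k^{3/2}/N$, up to a factor $O(\log^{3/2}k)$ |
| $N\ge k^3\log^3k$ | $\Theta(1/\sqrt N)$ |

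The proof starts from the dual variable $U$. At a solution it can be chosen with $\|U\|_F^2\le k$, and this makes the nuclear norm curved outside a subspace of dimension $O(k^2)$. The difficulty is that this subspace depends on the sample. We handle it by compressing the empirical minimizer optimally and deriving a differential inequality for the cost of compression.

**Applications** For a loss that depends on $A$ through one linear functional, such as a sampled entry, Rademacher averages already give dimension-free bounds. Our results need no such structure.

- **Multi-output Prediction:** Let $f(A;(x,y))=\phi(Ax;y)$, where $\|x\|\le G$ and $\phi(\cdot;y)$ is any convex function that is 1-Lipschitz in the Euclidean norm. Our bounds depend on neither the number of features nor the number of outputs.
- **Stopping a Batch Solver:** An optimization error $\eta$ in (2) adds $O(G\sqrt{R\eta/\lambda})$ to the risk bound. For $\eta\le\lambda R$ and $k\ge 9$, no better dimension-free bound follows from $\eta$ alone.

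## 2 Related Work

### 2.1 Nuclear-norm Regularized Problems

Stochastic methods for nuclear norm regularization include those of Avron et al. [2012] and Xiao et al. [2017]. One pass of the stochastic proximal subgradient method attains excess risk $O(GR/\sqrt N)$ for (1) [Duchi et al., 2010]. For empirical minimization with general losses, Lee et al. [2023] use a low-rank penalty and obtain sample sizes that are nearly linear in the side length of the matrix.

### 2.2 Empirical Risk Minimization

A strongly convex regularizer gives dimension-free bounds [Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009]. Liu and Tong [2024] weaken the assumptions on the loss, but still use a strongly convex objective or regularizer.

Without strong convexity, Feldman [2016] shows that $\Omega(d/\epsilon+1/\epsilon^2)$ samples can be necessary in dimension $d$. He also shows that a small $\ell_1$ penalty does not remove the dependence on $d$. Burla and Livni [2026] give an instance of linear dimension in which every minimizer overfits. Carmon et al. [2024] prove the upper bound $\tilde O(d/\epsilon+1/\epsilon^2)$, where for matrices $d=mn$. To our knowledge, no dimension-free bound was known for (2) with general convex Lipschitz losses.

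We borrow several ideas. The reduction to a non-negative Bregman divergence is from Carmon et al. [2024]. Our lower bounds adapt the packing construction of Feldman [2016] and the idea of encoding the sample in the minimizer, as in Burla and Livni [2026]. We use the supersample framework of Steinke and Zakynthinou [2020]. Chaining of mutual information and rate-distortion theory were applied to generalization by Asadi et al. [2018] and Sefidgaran et al. [2022], respectively. The main new step is to bound the rate-distortion cost of the minimizer from its optimality alone (Lemmas 4–6).

## 3 Main Results

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $C,c$ for positive absolute constants that may change between lines.

An *instance* is a distribution of losses $f(\cdot;\xi)$ on $\mathbb R^{m\times n}$, each convex and $G$-Lipschitz in $\|\cdot\|_F$, with $f(0;\xi)$ integrable. An *$\eta$-minimizer* is a measurable function $\hat A\in\mathcal B$ of the sample such that $F_N(\hat A)\le\min_{\mathcal B}F_N+\eta$. Let

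$$k=G^2/\lambda^2,\qquad \ell=\log(e+N/k^2).$$

### 3.1 The Upper Bound

**Theorem 1.** *Let $0<\lambda\le G$. For all $m,n$, every instance and every $\eta$-minimizer $\hat A$,*

$$\mathbb EF(\hat A)-\min_{\mathcal B}F\le CGR\left(\frac1{\sqrt N}+\min\left\{\sqrt{\frac kN},\ \frac{(k\ell)^{3/2}}N\right\}\right)+CG\sqrt{\frac{R\eta}\lambda}.$$

An additional convex regularizer that is $G'$-Lipschitz can be absorbed into the loss, with $G+G'$ in place of $G$.

### 3.2 The Lower Bound

**Theorem 2.** *Let $0<\lambda\le G/3$ and $N\ge1$.*

*(a) If $\min\{m,n\}\ge k$, there is an instance in which every exact minimizer satisfies*

$$\mathbb EF(\hat A)-\min_{\mathcal B}F\ge cGR\left(\frac1{\sqrt N}+\min\left\{1,\sqrt{\frac kN},\frac{k^{3/2}}N\right\}\right).$$

*(b) If $n\ge CN$ and $\eta>0$, there are an instance and an $\eta$-minimizer such that $F(\hat A)-\min_{\mathcal B}F\ge cG\min\{R,\sqrt{R\eta/\lambda}\}$ for every sample.*

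Theorems 1 and 2 give the table in Section 1. In particular, for an excess risk of $\epsilon GR$ with $k^{-1/2}\le\epsilon\le c$, exact minimization needs $\Theta(k/\epsilon^2)$ samples in the worst case. One pass needs only $O(1/\epsilon^2)$.

### 3.3 Choosing the Regularization Parameter

When the goal is to minimize $f$ itself, $\lambda$ is a tuning parameter.

**Theorem 3.** *(a) Let $\lambda=GN^{-1/4}$. For all $m,n$ and every instance, every exact minimizer of (2) satisfies $\mathbb Ef(\hat A)-\min_{\mathcal B}f\le CGRN^{-1/4}$.*

*(b) If $\min\{m,n\}\ge C\sqrt N$, there is one instance such that, for every sample and every $\lambda>0$, every exact minimizer of (2) satisfies $f(\hat A)-\min_{\mathcal B}f\ge cGRN^{-1/4}$.*

Part (b) covers the whole regularization path, so no data-dependent choice of $\lambda>0$ improves the rate.

## 4 Analysis

By rescaling, we take $G=R=1$. Then $\lambda=k^{-1/2}$ and $k\ge1$.

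### 4.1 Supporting Lemmas

Let $I(\cdot\,;\cdot)$ denote mutual information. For finite-valued $W$ and $\sigma$, the Donsker–Varadhan inequality states that

$$\mathbb E\,\varphi(W,\sigma)\le I(W;\sigma)+\log\mathbb E\,e^{\varphi(W,\sigma')},\tag{3}$$

where $\sigma'$ is a copy of $\sigma$ independent of $W$. The following consequences are standard [Steinke and Zakynthinou, 2020].

**Lemma 1.** *Let $\sigma$ be uniform on $\{\pm1\}^J$ and let $W$ be finite-valued.*

*(a) For real functions $a_i$, we have $\mathbb E\sum_i\sigma_ia_i(W)\le\big(2I(W;\sigma)\,\mathbb E\sum_ia_i(W)^2\big)^{1/2}$.*

*(b) For $[0,1]$-valued functions $u_i^\pm$, we have $\mathbb E\sum_iu_i^{-\sigma_i}(W)\le3\,\mathbb E\sum_iu_i^{\sigma_i}(W)+2I(W;\sigma)$.*

*Proof.* For (a), apply (3) to $\sum_i(t\sigma_ia_i-t^2a_i^2/2)$ and optimize over $t>0$. For (b), apply it to $\sum_i(u_i^{-\sigma_i}-3u_i^{\sigma_i})/2$. Given $W$, each factor of the exponential moment is convex in $(u_i^+,u_i^-)$. It is at most 1 at the corners of $[0,1]^2$, because $e^{1/2}+e^{-3/2}<2$. ∎

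The next lemma is an elementary relative of the error bounds for the nuclear norm in [Zhou and So, 2017].

**Lemma 2.** *Let $\|U\|_2\le1$ and $\|U\|_F^2\le k$. There are orthogonal projections $P,Q$ of rank at most $4k$ such that, for all $A$,*

$$\|A-PAQ\|_F^2\le4\|A\|_*\big(\|A\|_*-\langle U,A\rangle\big).$$

*Proof.* Let $P,Q$ project onto the left and right singular vectors of $U$ with singular value above $1/2$. For unit vectors $x,y$, put $a=1-\|Px\|^2$ and $b=1-\|Qy\|^2$. Then

$$x^\top Uy\le\sqrt{(1-a)(1-b)}+\tfrac12\sqrt{ab}\le1-\tfrac14(a+b).$$

Hence $\|xy^\top-Pxy^\top Q\|_F^2=1-(1-a)(1-b)\le4(1-x^\top Uy)$. Apply this to each term of the SVD of $A$, and use the triangle and Cauchy–Schwarz inequalities. ∎

Now let $\sigma$ be any finite-valued random variable, and let $A_\sigma\in\mathcal B$. For $\beta>0$, define

$$\psi(\beta)=\min_\nu\mathbb E[-\log p_\nu(\sigma)],\qquad p_\nu(\sigma)=\sum_z\nu(z)e^{-\beta\|A_\sigma-z\|_F^2},\tag{4}$$

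where $\nu$ ranges over finitely supported distributions on matrices. This is the Lagrangian form of the rate-distortion problem. We use its classical optimality condition [Blahut, 1972; Lindsay, 1983].

**Lemma 3.** *For each $\beta>0$, there is a finite-valued random matrix $Z$, coupled with $\sigma$, such that $X=A_\sigma-Z$ and $D(\beta)=\mathbb E\|X\|_F^2$ satisfy the following.*

*(a) $\mathbb E[e^{\langle\Theta,X\rangle}\mid Z]\le e^{\|\Theta\|_F^2/(4\beta)}$ for all $\Theta$. Consequently, $Z=\mathbb E[A_\sigma\mid Z]\in\mathcal B$ and $\mathbb E[\langle\Theta,X\rangle^2\mid Z]\le\|\Theta\|_F^2/(2\beta)$.*

*(b) $\psi(\beta)=I(Z;\sigma)+\beta D(\beta)$.*

*(c) $\psi(\beta)=\int_0^\beta D(t)\,dt$.*

*Proof.* Projecting $z$ onto $\mathcal B$ can only increase the terms of $p_\nu$. For $\nu$ supported in $\mathcal B$, the vectors $p_\nu$ form the convex hull of a compact set in finite dimension. So the minimum in (4) is attained, say at $\nu$.

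Moving $\nu$ toward a point mass at $y$ gives

$$\mathbb E\big[e^{-\beta\|A_\sigma-y\|_F^2}/p_\nu(\sigma)\big]\le1\quad\text{for all }y.\tag{5}$$

The left side has $\nu$-average 1, so equality holds on the support of $\nu$. Define

$$\Pr(Z=z\mid\sigma)=\nu(z)e^{-\beta\|A_\sigma-z\|_F^2}/p_\nu(\sigma).$$

Then $Z$ has law $\nu$, and (b) follows from the definition of mutual information.

Given $Z=z$, the law of $\sigma$ has density $e^{-\beta\|A_\sigma-z\|_F^2}/p_\nu(\sigma)$ with respect to its original law. Thus (5) with $y=z+\Theta/(2\beta)$ is the first claim of (a). The other two follow by expanding at $\Theta=0$.

Finally, use the same $\nu$ at another value $\beta'$. Jensen's inequality gives

$$\psi(\beta')\le\psi(\beta)-\mathbb E\log\mathbb E\big[e^{-(\beta'-\beta)\|X\|_F^2}\mid\sigma\big]\le\psi(\beta)+(\beta'-\beta)D(\beta).$$

So $\psi$ is concave with supergradient $D$. Since $0\le\psi(\beta)\le\beta$, we obtain (c). ∎

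### 4.2 Proof of Theorem 1

Let $\delta=(\sqrt k\,\eta)^{1/2}$. The excess risk is always at most 3, so we may assume $\delta\le1$. Then $\eta\le\delta$.

Draw $2N$ independent samples $\xi_i^\pm$ and write $f_i^\pm=f(\cdot;\xi_i^\pm)$. For $\sigma\in\{\pm1\}^N$, let $A_\sigma$ be the value of $\hat A$ on the sample $(\xi_i^{\sigma_i})_{i\le N}$. In Parts I and II, the $2N$ samples are fixed.

**Part I: Optimality bounds the distortion.**

**Lemma 4.** *Let $\sigma$ be any random sign vector whose coordinates outside $J\subseteq[N]$ are deterministic, and take $Z$ from Lemma 3. There are matrices $v_i(Z)$ with $\|v_i\|_F\le1$ such that $Y=\sum_{i\in J}\sigma_iv_i(Z)$ satisfies*

$$D(\beta)\le\min\left\{17\sqrt{\frac k\beta},\frac{8k^2}\beta\right\}+4\delta^2+\frac{4\sqrt k}N\big|\mathbb E\langle Y,X\rangle\big|.\tag{6}$$

*Proof.* Write $\mathbb E_z$ for expectation given $Z=z$. Choose $g_i^\pm\in\partial f_i^\pm(z)$ and put $v_i=(g_i^+-g_i^-)/2$. Convexity and $\mathbb E_zX=0$ give

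$$\mathbb E_z\sum_{i=1}^N\big(f_i^{\sigma_i}(A_\sigma)-f_i^{\sigma_i}(z)\big)\ge\mathbb E_z\sum_{i=1}^N\langle g_i^{\sigma_i},X\rangle=\mathbb E_z\langle Y,X\rangle.\tag{7}$$

Compare $A_\sigma$ with any $B\in\mathcal B$ in the empirical objective, and use $f_i^\pm(B)\le f_i^\pm(z)+\|B-z\|_F$. With $\gamma(z)=\eta-\mathbb E_z\langle Y,X\rangle/N$, we get

$$\lambda\mathbb E_z\|A_\sigma\|_*\le\|B-z\|_F+\lambda\|B\|_*+\gamma(z).\tag{8}$$

Taking $B=z$ and using Jensen's inequality shows that $\gamma(z)\ge0$. Hence (8) also holds for $B\notin\mathcal B$, where $\|B\|_*>1\ge\|A_\sigma\|_*$.

By duality for the infimal convolution of two norms,

$$\min_B\{\|B-z\|_F+\lambda\|B\|_*\}=\lambda\max\{\langle U,z\rangle:\|U\|_2\le1,\ \|U\|_F^2\le k\}.$$

For a maximizer $U$, inequality (8) becomes $\mathbb E_z[\|A_\sigma\|_*-\langle U,A_\sigma\rangle]\le\sqrt k\,\gamma(z)$. Take $P,Q$ from Lemma 2; they depend only on $z$. A variance is at most the second moment, so

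$$\mathbb E_z\|X-PXQ\|_F^2\le\mathbb E_z\|A_\sigma-PA_\sigma Q\|_F^2\le4\sqrt k\,\gamma(z).$$

The orthogonal component $PXQ$ lies in a space of dimension at most $16k^2$. Lemma 3(a) therefore gives $\mathbb E_z\|PXQ\|_F^2\le8k^2/\beta$. Since $\|X\|_*\le2$, we also have

$$\|PXQ\|_F^2\le2\|PXQ\|_2\le4\max_{x,y}x^\top Xy.$$

Here $x,y$ range over $1/4$-nets of the unit spheres in the ranges of $P,Q$, each of size at most $9^{4k}$. By Lemma 3(a) and the sub-Gaussian maximal inequality,

$$\mathbb E_z\|PXQ\|_F^2\le4\sqrt{8k\log9/\beta}\le17\sqrt{k/\beta}.$$

Adding the two components and averaging over $z$ proves (6). ∎

**Part II: The minimizer can be compressed.**

We apply Lemma 4 to two distributions of $\sigma$. The first bounds the metric entropy of all $2^N$ minimizers.

**Lemma 5.** *Let $r>0$ and $r\ge8\delta$. Every subset $\mathcal P$ of $\{A_\sigma:\sigma\in\{\pm1\}^N\}$ with pairwise Frobenius distances at least $r$ satisfies $\log|\mathcal P|\le Ck/r^2$.*

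*Proof.* Let $H=\log|\mathcal P|$. We may assume $H>0$, so that $r\le2$. Choose one sign vector for each point of $\mathcal P$, and let $\sigma$ be uniform on these vectors.

Take $J=[N]$ in Lemma 4. By Lemma 3(a), $|\mathbb E\langle Y,X\rangle|\le\sum_i\mathbb E|\langle v_i,X\rangle|\le N/\sqrt{2\beta}$. Thus $D(\beta)\le20\sqrt{k/\beta}+4\delta^2$, and Lemma 3(c) gives

$$\psi(\beta)\le40\sqrt{k\beta}+4\delta^2\beta.$$

Any matrix is at distance less than $r/2$ from at most one point of $\mathcal P$. Jensen's inequality in (4) then gives $\psi(\beta)\ge-\log(e^{-H}+e^{-\beta r^2/4})$. At $\beta=4H/r^2$, the two bounds yield

$$H-\log2\le80\sqrt{kH}/r+H/4.$$

Since $k/r^2\ge1/4$, the claim follows. ∎

The second application resamples only some coordinates. Define

$$r_M=\frac{\sqrt{kM}}N,\qquad M_0=\max\left\{k^2,\frac{N^2\delta^2}k\right\},\qquad L=k^2\ell.$$

Note that $r_{M_0}=\max\{k^{3/2}/N,\delta\}$.

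**Lemma 6.** *Let $|J|=M\ge M_0$. Let $\sigma_J$ be uniform and the other coordinates fixed. There is a finite-valued $Z=\mathbb E[A_\sigma\mid Z]$ such that*

$$I(Z;\sigma_J)\le CL,\qquad\mathbb E\|A_\sigma-Z\|_F^2\le Cr_M^2.$$

*Moreover, $\big|\mathbb E\langle\sum_{i\in J}\sigma_iv_i(Z),A_\sigma-Z\rangle\big|\le C\sqrt M\,r_M$ for all functions $v_i$ with $\|v_i\|_F\le1$.*

*Proof.* Take $Z$ from Lemma 3. For any such $v_i$, let $Y=\sum_{i\in J}\sigma_iv_i(Z)$. We first show that, for every $\beta$,

$$|\mathbb E\langle Y,X\rangle|\le3\sqrt{M\psi(\beta)/\beta}.\tag{9}$$

Write $\psi=\psi(\beta)$. If $\psi=0$, then $X=0$. Otherwise, regard matrices as vectors and put

$$\Lambda=\sum_{i\in J}v_iv_i^\top+\frac M\psi\,\mathrm{Id}.$$

Lemma 3(a,b) gives $\mathbb E\langle X,\Lambda X\rangle\le M/(2\beta)+MD(\beta)/\psi\le3M/(2\beta)$.

Next, $\langle Y,\Lambda^{-1}Y\rangle=\sigma_J^\top K\sigma_J$, where $K_{ij}=\langle v_i,\Lambda^{-1}v_j\rangle$ depends only on $Z$. This matrix satisfies $0\preceq K\preceq\mathrm{Id}$ and $\operatorname{tr}K\le\psi$. For fixed $K$, uniform signs $\sigma'$ and a standard Gaussian vector $w$,

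$$\mathbb Ee^{\sigma'^\top K\sigma'/4}=\mathbb Ee^{w^\top K^{1/2}\sigma'/\sqrt2}\le\mathbb Ee^{w^\top Kw/4}=\det(\mathrm{Id}-K/2)^{-1/2}\le e^{\psi/2}.$$

By (3), $\mathbb E\langle Y,\Lambda^{-1}Y\rangle\le4I(Z;\sigma_J)+2\psi\le6\psi$. The Cauchy–Schwarz inequality proves (9).

Substitute (9) into (6) and use $\delta\le r_M$:

$$D(\beta)\le\min\{17\sqrt{k/\beta},\,8k^2/\beta\}+4r_M^2+12r_M\sqrt{\psi(\beta)/\beta}.$$

We integrate this by Lemma 3(c), splitting the first term at $k^3$. Since $\psi$ is non-decreasing,

$$\psi(\beta)\le34k^2+8k^2[\log(\beta/k^3)]_++4r_M^2\beta+24r_M\sqrt{\beta\psi(\beta)}.$$

The last term is at most $\psi(\beta)/2+288r_M^2\beta$.

Now choose $\beta=L/r_M^2$. Since $M\ge k^2$, we have $\beta/k^3\le\ell(N/k^2)^2\le e^{3\ell}$, and hence $\psi(\beta)\le CL$. All three claims follow from Lemma 3(b) and (9). ∎

**Part III: Reduction to a non-negative loss.**

Let $A_*$ minimize $F$ on $\mathcal B$. By first-order optimality, some $\bar g\in\partial f(A_*)$ satisfies

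$$q(A):=\langle\bar g,A-A_*\rangle+\lambda\|A\|_*-\lambda\|A_*\|_*\ge0\quad\text{on }\mathcal B.$$

Every subgradient of $f$ is the expectation of a measurable selection of subgradients of $f(\cdot;\xi)$ [Bertsekas, 1973]. So $\bar g=\mathbb Eg(\xi)$ with $g(\xi)\in\partial f(A_*;\xi)$. Define

$$b(A;\xi)=f(A;\xi)-f(A_*;\xi)-\langle g(\xi),A-A_*\rangle.$$

This loss is non-negative, convex and 2-Lipschitz.

From now on, $\sigma$ is uniform on $\{\pm1\}^N$. For any loss $u$, write

$$\hat u(A)=\frac1N\sum_iu(A;\xi_i^{\sigma_i}),\qquad\tilde u(A)=\frac1N\sum_iu(A;\xi_i^{-\sigma_i}).$$

We have $F(A)-F(A_*)=\mathbb E_\xi b(A;\xi)+q(A)$. The unused samples are independent of $A_\sigma$, so the expected excess risk equals $\mathbb E[\tilde b(A_\sigma)+q(A_\sigma)]$.

Let $\hat g$ be the sample mean of $g$. Then

$$F_N(A)-F_N(A_*)=\hat b(A)+q(A)+\langle\hat g-\bar g,A-A_*\rangle.$$

Since $\mathbb E\|\hat g-\bar g\|_F\le N^{-1/2}$, we get $\mathbb E[\hat b(A_\sigma)+q(A_\sigma)]\le\eta+2/\sqrt N$. As $q\ge0$, it suffices to prove, with the $2N$ samples fixed, that

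$$\mathbb E\tilde b(A_\sigma)\le18\,\mathbb E\hat b(A_\sigma)+C\delta+C\min\{\sqrt{k/N},\,(k\ell)^{3/2}/N\}.\tag{10}$$

**Part IV: Large values of the loss.**

Fix $r>0$ with $r\ge8\delta$. Take a maximal $r$-separated subset of $\{A_\sigma\}$, and let $W$ be its point nearest to $A_\sigma$. Then $\|W-A_\sigma\|_F\le r$, and $I(W;\sigma)\le Ck/r^2$ by Lemma 5. For every $\xi$,

$$\mathbf 1\{b(A_\sigma;\xi)>5r\}\le\mathbf 1\{b(W;\xi)>3r\}\le\mathbf 1\{b(A_\sigma;\xi)>r\}.$$

Applying Lemma 1(b) to the middle indicator gives

$$\frac1N\sum_i\Pr\big(b(A_\sigma;\xi_i^{-\sigma_i})>5r\big)\le\frac3N\sum_i\Pr\big(b(A_\sigma;\xi_i^{\sigma_i})>r\big)+\frac{Ck}{Nr^2}.$$

Integrate over $r\ge\tau$, where $\tau>0$ and $\tau\ge8\delta$. With the truncated loss $u=\min\{b,5\tau\}$, we obtain

$$\mathbb E\tilde b(A_\sigma)\le\mathbb E\tilde u(A_\sigma)+15\,\mathbb E\hat b(A_\sigma)+\frac{Ck}{N\tau}.\tag{11}$$

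Taking $\tau=8\delta+\sqrt{k/N}$ and using $u\le5\tau$ proves (10) with the first term of the minimum. If $N\le M_0$, then $\sqrt{k/N}=r_N\le r_{M_0}$, so the bound with the second term follows too.

**Part V: Small values of the loss.**

It remains to prove the second bound when $N>M_0$. In this case $\delta\le r_N\le k^{-1/2}$, so we may take $\tau=8/\sqrt k$. The last term of (11) is then $Ck^{3/2}/N$.

Split $[N]$ recursively into halves whose sizes differ by at most one. Stop at the largest depth $h$ with $\lfloor N/2^h\rfloor\ge M_0$. Then $h\le2\ell$, each leaf has at most $5M_0$ elements, and the parent $J'$ of a block $J$ satisfies $|J'|\le3|J|$.

For each block $J$ and each value of $\sigma_{J^c}$, construct $Z_J$ by Lemma 6. Take these variables to be conditionally independent given $\sigma$, and write $Z_0=Z_{[N]}$.

Let $a_i(A)=u(A;\xi_i^-)-u(A;\xi_i^+)$, which is 4-Lipschitz. Since $N(\tilde u-\hat u)=\sum_i\sigma_ia_i$, telescoping gives

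$$\begin{aligned}N(\tilde u-\hat u)(A_\sigma)={}&N(\tilde u-\hat u)(Z_0)+\sum_{J\ne[N]}\sum_{i\in J}\sigma_i\big(a_i(Z_J)-a_i(Z_{J'})\big)\\&+\sum_{J\text{ leaf}}\sum_{i\in J}\sigma_i\big(a_i(A_\sigma)-a_i(Z_J)\big).\end{aligned}\tag{12}$$

*The root.* Lemma 1(b), applied to $u/(5\tau)$, gives

$$\mathbb E(\tilde u-\hat u)(Z_0)\le2\,\mathbb E\hat b(Z_0)+Ck^{3/2}\ell/N.$$

Apply the convexity argument (7) to $b/2$, and use the last claim of Lemma 6. This gives $\mathbb E\hat b(Z_0)\le\mathbb E\hat b(A_\sigma)+C\sqrt k/N$.

*The increments.* By conditional independence and the chain rule,

$$I(Z_J,Z_{J'};\sigma_J\mid\sigma_{J^c})\le I(Z_J;\sigma_J\mid\sigma_{J^c})+I(Z_{J'};\sigma_{J'}\mid\sigma_{(J')^c})\le CL.$$

Also, $\mathbb E\|Z_J-Z_{J'}\|_F^2\le Cr_{|J|}^2$. Apply Lemma 1(a) given $\sigma_{J^c}$, and average using the Cauchy–Schwarz inequality. The expected contribution of $J$ is at most

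$$C\sqrt{L|J|}\,r_{|J|}=C\sqrt{kL}\,|J|/N.$$

Each level therefore contributes at most $C\sqrt{kL}$. The $h$ levels together contribute at most $C(k\ell)^{3/2}$.

*The leaves.* By Lipschitz continuity and Lemma 6, their expected contribution is at most $CNr_{M_0}\le C(k^{3/2}+N\delta)$.

Substituting these bounds into (12) and using $\hat u\le\hat b$, we get

$$\mathbb E\tilde u(A_\sigma)\le3\,\mathbb E\hat b(A_\sigma)+C\delta+C(k\ell)^{3/2}/N.$$

Together with (11), this proves (10) and the theorem. ∎

### 4.3 Proof of Theorem 2

We construct a polytope inside the positive semidefinite cone, where the nuclear norm equals the trace. All distances are in the Frobenius norm.

**Lemma 7.** *Let $N\ge1$ and $1\le r\le s/2$ be integers, and let $d=r(s-r)$. For all sufficiently small $\epsilon>0$, there are positive semidefinite matrices $B_S\in\mathbb R^{2s\times2s}$, indexed by $S\subseteq[d]$, with $\operatorname{tr}B_S=\operatorname{tr}B_\emptyset+\epsilon^2|S|\le3/4$ and the following properties. Let $K_0$ be their convex hull, and let $K_j=\operatorname{conv}\{B_S:j\in S\}$ for $j\in[d]$.*

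*(a) If $j\in[d]\setminus S$, then $\operatorname{dist}(B_S,K_j)\ge c/\sqrt r$.*

*(b) Let $j_1,\dots,j_N\in\{0,\dots,d\}$, $S=\{j_1,\dots,j_N\}\setminus\{0\}$ and $\Delta(A)=\frac1N\sum_i\operatorname{dist}(A,K_{j_i})$. For every $0<\mu\le1/\sqrt{3s}$, the unique minimizer of $\Delta(A)+\mu\|A\|_*$ is $B_S$.*

*Proof.* The covering number of the rank-$r$ orthogonal projections in $\mathbb R^s$, at Frobenius radius $t\sqrt r$, is at least $(c/t)^d$ [Szarek, 1982; Pajor, 1998]. So there are $2^d$ such projections $P_S$ at pairwise distance at least $c_1\sqrt r$, for an absolute constant $c_1>0$.

Let $E_S\in\{0,1\}^{s\times s}$ contain the indicator of $S$ in its first $d$ entries, and zeros elsewhere. Define

$$B_S=\begin{pmatrix}P_S/(2r)&\epsilon E_S\\\epsilon E_S^\top&0\end{pmatrix}+\left(\epsilon s+\frac{\epsilon^2|S|}{2s}\right)\mathrm{Id}.$$

This matrix is positive semidefinite because $\|E_S\|_2\le s$. Its trace is $1/2+2\epsilon s^2+\epsilon^2|S|$.

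For $T\ne S$, we have $\langle P_S,P_S-P_T\rangle\ge c_1^2r/2$. At $\epsilon=0$, the distance from $B_S$ to the convex hull of the other matrices is thus at least $c_1^2/(4\sqrt r)$. Claim (a) follows by continuity.

For (b), let $A'$ be the projection of $A$ onto $K_0$. Write the $j$-th entry of its upper right block as $\epsilon w_j$, where $w_j\in[0,1]$. Then

$$\operatorname{tr}A'=\operatorname{tr}B_S+\epsilon^2\sum_{j\notin S}w_j-\epsilon^2\sum_{j\in S}(1-w_j).$$

Since $K_j\subseteq K_0$, we have $\|A-A'\|_F\le\Delta(A)$ and $\epsilon(1-w_j)\le\operatorname{dist}(A',K_j)\le\operatorname{dist}(A,K_j)$. Therefore

$$\|A\|_*\ge\operatorname{tr}A\ge\operatorname{tr}B_S+\epsilon^2\sum_{j\notin S}w_j-(\sqrt{2s}+\epsilon N)\Delta(A).$$

Choose $\epsilon$ so that $\sqrt{2s}+\epsilon N<\sqrt{3s}$. The objective is then at least $\mu\operatorname{tr}B_S$, which is its value at $B_S$. Equality forces $\Delta(A)=0$ and $w_j=0$ for $j\notin S$. In that case $A\in K_0$ and $w$ is the indicator of $S$. This indicator is an extreme point of $[0,1]^d$, so $A=B_S$. ∎

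**Part I: Exact minimizers.** Apply Lemma 7 with $s=\lfloor k/3\rfloor$ and $r=\min\{\lceil N/s\rceil,\lfloor s/2\rfloor\}$. Let $A^\circ$ denote the upper left $2s\times2s$ block of $A$, and set

$$f(A;j)=\operatorname{dist}(A^\circ,K_j).$$

Draw each $j\in[d]$ with probability $p=\min\{1/d,1/(2N)\}$, and draw $0$ otherwise.

We have $\|A\|_*\ge\|A^\circ\|_*$ and $\lambda\le1/\sqrt{3s}$. By Lemma 7(b), every empirical minimizer satisfies $\hat A^\circ=B_S$, where $S$ is the set of nonzero indices observed. The matrix $B_{[d]}$, padded with zeros, has zero loss. Since $\mathbb E|S|\le Npd\le d/2$, Lemma 7(a) gives

$$\mathbb EF(\hat A)-\min_{\mathcal B}F\ge\frac{c\,pd}{\sqrt r}-\epsilon^2d\ge\frac c{\sqrt r}\min\left\{1,\frac{rs}{4N}\right\}-\epsilon^2d.$$

If $r=\lceil N/s\rceil$, the first term is at least $c\min\{1,\sqrt{k/N}\}$. Otherwise $r=\lfloor s/2\rfloor<N/s$, and it is at least $ck^{3/2}/N$. For small $\epsilon$, this gives the second term of (a).

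For the first term, let $f(A;\xi)=(\xi/2-\lambda)A_{11}$, where $\xi\in\{\pm1\}$ has mean $1/(4\sqrt N)$. A sum of $N$ fair signs is negative with probability at least $1/4$. By Pinsker's inequality, our sample mean is negative with probability at least $1/4-1/\sqrt{32}>1/20$. On this event, the unique minimizer is $e_1e_1^\top$, and $F(e_1e_1^\top)-F(0)=1/(8\sqrt N)$.

Taking the worse of the two instances proves (a).

**Part II: Inexact minimizers.** For $n\ge CN$, a volume argument gives unit vectors $v_S\perp e_1$ in $\mathbb R^n$, indexed by $S\subseteq[2N]$, with pairwise inner products at most $1/2$. Put $\theta=\min\{1,\sqrt{\eta/\lambda}\}$ and define

$$V=\tfrac12e_1e_1^\top,\qquad V_S=\tfrac12e_1(e_1+\theta v_S)^\top.$$

Let $j$ be uniform on $[2N]$. Let $f(A;j)$ be the distance from $A$ to the convex hull of $V$ and $\{V_S:j\in S\}$.

Every $A$ satisfies $F_N(A)\ge|A_{11}-\frac12|+\lambda A_{11}\ge\lambda/2$. For the observed set $S$, we have $F_N(V_S)=\frac\lambda2\sqrt{1+\theta^2}\le\lambda/2+\eta$. Thus $V_S\in\mathcal B$ is an $\eta$-minimizer.

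For $j\notin S$, taking inner products with $e_1v_S^\top$ shows that $f(V_S;j)\ge\theta/4$. At least half of the indices are unobserved, so $F(V_S)-F(V)\ge\theta/8$. ∎

### 4.4 Proof of Theorem 3

For $B\in\mathcal B$, we have $f(\hat A)-f(B)\le F(\hat A)-F(B)+\lambda$. Part (a) follows from Theorem 1 with $k=\sqrt N$.

For (b), apply Lemma 7 with $r=\lceil\sqrt{2N}\rceil$ and $s=2r$, so that $d\ge2N$. Put $t=2s+1$ and $\lambda_0=1/(2\sqrt{3s})$. Let $j$ be uniform on $[d]$, and define the 1-Lipschitz loss

$$f(A;j)=\tfrac12\operatorname{dist}(A^\circ,K_j)+\lambda_0|A_{tt}-\tfrac14|.$$

The block diagonal matrix $B_{[d]}\oplus\frac14$, padded with zeros, is feasible and has zero loss. We will use the inequality $\|A\|_*\ge\|A^\circ\|_*+|A_{tt}|$.

Suppose $\lambda>\lambda_0$. Replacing $A$ by $A^\circ\oplus0$ lowers $F_N$ by at least $(\lambda-\lambda_0)|A_{tt}|$. Hence $\hat A_{tt}=0$ and $f(\hat A)\ge\lambda_0/4$.

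Suppose $0<\lambda\le\lambda_0$. Then

$$F_N(A)\ge\tfrac12\big[\Delta(A^\circ)+2\lambda\|A^\circ\|_*\big]+\big[\lambda_0|A_{tt}-\tfrac14|+\lambda|A_{tt}|\big].$$

For the observed set $S$, the feasible matrix $B_S\oplus\frac14$ minimizes both brackets and attains equality. Lemma 7(b) therefore forces $\hat A^\circ=B_S$. Since $|S|\le d/2$, Lemma 7(a) gives $f(\hat A)\ge c/\sqrt r$.

In both cases, $f(\hat A)\ge cN^{-1/4}$. ∎

## 5 Conclusion

For convex Lipschitz losses on a nuclear norm ball, the worst-case sample complexity of the regularized empirical minimizer is governed by $G^2/\lambda^2$, however large the matrices are. Our upper bounds hold in expectation. We do not know whether the logarithmic factor in the range $k^2\le N\le k^3\log^3k$ is necessary.
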